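# How Many Outputs Does Bayes-Optimal Frequency Estimation under Local Differential Privacy Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For frequency estimation on $a$ categories under $\varepsilon$-Local Differential Privacy, the optimal asymptotic worst-case error is attained with $O(a^2)$ possible outputs. We show that this fails when the mean squared error is averaged over a prior. Throughout, all users apply the same fixed protocol and their number tends to infinity. For fixed $\varepsilon$, the optimal protocol for the Jeffreys prior is unique and has exponentially many outputs, and we find the exponent. Our main result is a lower bound on the cost of using only $b$ outputs, together with a matching construction. For fixed $\varepsilon$, large $a$ and $b\ge 12a$, the relative increase in error under the worst prior is $\Theta(a/b)$ if $b$ is polynomial in $a$, and $a/b^{1+o(1)}$ if $b$ is subexponential. We also show that it is $O(\sqrt{a/b})$ uniformly in $\varepsilon$.

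## 1. Introduction

Under Local Differential Privacy (LDP), each user passes a private item through a random protocol, and an aggregator estimates the frequencies of the $a$ possible items from the reports. The number $b$ of possible reports determines how many bits a user sends. Protocols of similar accuracy differ greatly in this respect. Hadamard Response [1] has $O(a)$ outputs, whereas Subset Selection [17, 19] has exponentially many.

Lopuhaä-Zwakenberg, Li, Škorić and Li [10] judge a protocol by the mean squared error (MSE) of its best estimator, averaged over a prior, for a large number of users. Their lower bound for frequency estimation decreases with $b$. They point out the tension with a theorem of Kairouz, Oh and Viswanath [9], by which $b=a$ suffices for a large class of utilities. They leave open whether large output spaces really help under their metric, and they expect $b$ to matter for large $\varepsilon$.

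**Question 1.1.** *By how much can the average MSE be improved by allowing more outputs?*

For the worst-case MSE, nothing is gained beyond $\binom a2+1$ outputs [13]. This is because the worst case is decided at the uniform distribution, where only second moments of the protocol matter. A prior involves a continuum of distributions, and with it moments of every order. We determine how much those higher moments are worth.

### 1.1 Our contributions

Let $L_\mu(b)$ be the relative increase in the optimal asymptotic MSE under the prior $\mu$ when only $b$ outputs are allowed. Let $L(a,b)=\sup_\mu L_\mu(b)$. The following results hold both for estimating the users' frequencies and for estimating the underlying distribution.

**Theorem 1.2** (Informal version of Theorem 3.1). *For every continuous prior the optimal protocol is unique, up to splitting outputs. For the Jeffreys prior, fixed $\varepsilon$ and $a\to\infty$, it has $e^{(\mathrm H(\theta)+o(1))a}$ outputs, where $\theta=1/(e^\varepsilon+1)$ and $\mathrm H$ is the binary entropy in nats.*

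Exact optimality thus takes $\Theta(a)$ bits per user, against $O(\log a)$ bits for the worst-case MSE. Our main theorem describes the tradeoff between these extremes.

**Theorem 1.3** (Informal version of Theorem 5.3). *Fix $\varepsilon$. There are $c,C>0$ such that for $12a\le b\le e^{ca}$,*
$$\frac ab\,e^{-C\ell}\le L(a,b)\le C\,\frac ab\,e^{-c\ell},\qquad \ell=\frac{\log b}{\log(a/\log b)}.$$
*The lower bound holds for a symmetric Dirichlet prior.*

For polynomial $b$ the quantity $\ell$ is bounded, so the loss is $\Theta(a/b)$. The lower bound applies to all protocols and all estimators. Its constants depend on $\varepsilon$, but a large $\varepsilon$ cannot make large output spaces much more valuable.

**Theorem 1.4** (Informal version of Theorem 5.5). *For $b\ge12a$ one has $L(a,b)=O(\sqrt{a/b})$, with a constant independent of $\varepsilon$.*

**Table 1.** Known and new results for fixed $\varepsilon$ and large $a$.

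| Utility | Outputs for exact optimality | Relative loss with $b$ outputs |
|---|---|---|
| Sublinear, one user [9] | at most $a$ | $0$ for $b\ge a$ |
| Asymptotic worst-case MSE [13, 20] | at most $\binom a2+1$ | $0$ for $b>\binom a2$ |
| Asymptotic average MSE, worst prior (new) | $e^{\Theta(a)}$ | $\Theta(a/b)$ for $12a\le b\le a^{O(1)}$ |
| The same, Jeffreys prior (new) | $e^{(\mathrm H(\theta)+o(1))a}$ | between $b^{-3-o(1)}$ and $b^{-2+o(1)}$ for $a^{\omega(1)}\le b\le e^{o(a)}$ |

Section 2 fixes the setting and Section 3 describes the optimal protocol. Section 4 proves the lower bound, and Section 5 constructs protocols with few outputs.

### 1.2 Related work

Subset Selection is due to Wang et al. [17] and to Ye and Barg [19], who later proved it asymptotically minimax [20]. Park, Nam and Lee [14] obtain the same error from block designs, and Gentle [7] proves a converse. Pan [13] attains it with $\binom a2+1$ outputs. The trace formula (2) below appears in [13] and in the work of Chai and Nayak [4]. All of these papers optimise the worst case. For the average MSE, we know of no earlier lower bound on the number of outputs beyond the rank condition $b\ge a$.

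Our problem is an instance of Bayesian optimal design. Braess and Dette [3] show, for certain nonlinear regression models, that Bayesian $D$-optimal designs need more and more support points as the prior widens. We study growth in the dimension, and we bound the loss caused by a small support. Designs of higher strength also govern a loss of information in the nonprivate setting of Gorle and Weissman [8].

We borrow several tools. The reduction to two-valued rows is from [9]. Our lower bound ends with the tensor-power argument of Welch [18]. The sparsification lemma in Section 5 is a version of Maurey's lemma [15] with exact linear constraints. Its proof uses second-order conditions for a concave penalty, an idea used for sparse least squares by Chen, Xu and Ye [5].

## 2. Preliminaries

### 2.1 Setting

We use the model of [10]. Let $\mathcal A=\{1,\dots,a\}$ with $a\ge2$, and let $\varepsilon>0$. A distribution $P$ on $\mathcal A$ is drawn from a *prior* $\mu$. We assume throughout that $\mu$ has a density that is continuous on the interior of the simplex. The items $X_1,\dots,X_n$ are drawn independently from $P$, and $F$ is their vector of relative frequencies. User $i$ reports $Y_i$, where $\mathbb P(Y_i=y\mid X_i=x)=Q_{y|x}$. The protocol $Q\in\mathbb R^{b\times a}$ does not depend on $n$. Any public randomness counts as part of the output.

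We write $\mu_\alpha$ for the Dirichlet prior with all parameters equal to $\alpha/a$. The Jeffreys prior is $\mu_{a/2}$. We put
$$\lambda=e^\varepsilon-1,\qquad \sigma=\lambda^2e^{-\varepsilon},\qquad V=\mathbf 1^\perp\subset\mathbb R^a.$$
The standard basis vectors are $\mathbf e_x$. The norm $\|\cdot\|$ is Euclidean, also for matrices and tensors. The letters $c,C$ denote positive constants that depend only on $\varepsilon$ and may change from line to line.

### 2.2 Privacy and utility metrics

Write the nonzero rows of $Q$ as $w_yv_y$, where the entries of $v_y$ have average $1$, and put $u_y=v_y-\mathbf 1\in V$. We call $v_y$ the *profile* of $y$. The matrix $Q$ is an $\varepsilon$-LDP protocol exactly when
$$\sum_yw_yv_y=\mathbf 1,\qquad \max v_y\le e^\varepsilon\min v_y\quad\text{for all }y.$$
From now on, all protocols are $\varepsilon$-LDP. Since $\sum_yw_y=1$, a protocol defines a probability measure on profiles. Protocols with the same measure are *equivalent*. A *mixture* of protocols is a convex combination of their measures.

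For a distribution $p$, define
$$D_p=\sum_yw_y\frac{v_yv_y^{\mathrm T}}{\langle v_y,p\rangle},\qquad I_p=\sum_yw_y\frac{u_yu_y^{\mathrm T}}{\langle v_y,p\rangle},\qquad J=\sum_yw_yu_yu_y^{\mathrm T}.$$
We regard the Fisher information $I_p$, and also $J$, as operators on $V$. All entries of a profile lie in $[e^{-\varepsilon},e^\varepsilon]$, so
$$e^{-\varepsilon}J\preceq I_p\preceq e^\varepsilon J.\tag{1}$$
Suppose $Q$ has rank $a$. Since $D_pp=\mathbf 1$, the inverse of $I_p$ is $K_p=D_p^{-1}-pp^{\mathrm T}$. Define
$$R_p(Q)=\operatorname{tr}D_p^{-1}-1=\operatorname{tr}K_p-1+\|p\|^2,\qquad R_\mu(Q)=\mathbb E\,R_P(Q).\tag{2}$$
If the rank is smaller, we set these equal to $\infty$. The following consequence of standard asymptotic theory is proven in Appendix A.

**Proposition 2.1.** *For every protocol and prior, with minima over all estimators,*
$$\lim_{n\to\infty}n\min_\Phi\mathbb E\|F-\Phi(\vec Y)\|^2=R_\mu(Q),$$
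$$\lim_{n\to\infty}n\min_\Pi\mathbb E\|P-\Pi(\vec Y)\|^2=R_\mu(Q)+1-\mathbb E\|P\|^2.$$

**Definition 2.2.** Let $R_\mu^*=\inf_QR_\mu(Q)$. We define
$$L_\mu(b)=\inf\{R_\mu(Q)/R^*_\mu-1:\ Q\text{ has at most }b\text{ outputs}\},\qquad L(a,b)=\sup_\mu L_\mu(b).$$

For distribution estimation, the additive loss is the same and the optimum is larger by at most $1$. Our upper bounds therefore carry over unchanged. By Lemma 2.3(ii) below, our lower bounds carry over up to a factor depending on $\varepsilon$.

### 2.3 Basic facts about protocols

A *frequency oracle* is a family of vectors $g_y\in\mathbb R^a$ with $\mathbb E[g_Y\mid X=x]=\mathbf e_x$ for all $x$. By the Gauss–Markov theorem, $\mathbb E_p[g_Yg_Y^{\mathrm T}]\succeq D_p^{-1}$, with equality for $g_{p,y}=D_p^{-1}v_y/\langle v_y,p\rangle$. Hence
$$R_p(Q)=\min_g\mathbb E_p\|g_Y-\mathbf e_X\|^2.\tag{3}$$
For $\emptyset\ne S\subsetneq\mathcal A$, let $v_S$ be the profile proportional to $\mathbf 1+\lambda\mathbf 1_S$.

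**Lemma 2.3.**

(i) *Every profile satisfies $\|u\|^2\le a\sigma\min v$. In particular, $\operatorname{tr}J\le a\sigma$.*

(ii) *$R_p(Q)\ge(a-1)/\sigma$ for all $p$ and $Q$.*

(iii) *The infimum $R_\mu^*$ is attained, and optimal protocols use only the profiles $v_S$.*

*Proof.* A random variable in $[m,M]$ with mean $1$ has variance at most $(M-1)(1-m)$ [2]. With $m=\min v$ this gives (i), since
$$\|u\|^2/a\le(e^\varepsilon m-1)(1-m)\le(e^{\varepsilon/2}-1)^2m\le\sigma m.$$

For (ii), let $x\ne x'$. Given $X=x'$, the ratio $Q_{Y|x}/Q_{Y|x'}$ has variance at most $\sigma$, by the same inequality. For any oracle, its covariance with the centred variable $g_Y(x)$ is $1$. Hence $\mathbb E[g_Y(x)^2\mid X=x']\ge1/\sigma$. Sum over $x\neq x'$ and use (3).

For (iii), every profile is a convex combination $v=\sum_S\eta_Sv_S$. Replacing an output of weight $w$ and profile $v$ by this combination increases $I_p$ by
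$$w\sum_S\eta_S\langle v_S,p\rangle\,(s(v_S)-s(v))(s(v_S)-s(v))^{\mathrm T},\qquad s(v)=u/\langle v,p\rangle.$$
The map $s$ is injective. So the replacement strictly decreases a finite $R_p$, unless $v$ is one of the $v_S$. Finally, $R_\mu$ is lower semicontinuous on the compact set of protocols supported on the $v_S$. ∎

We also need the block form of Hadamard Response [1]. Appendix B verifies the following properties.

**Lemma 2.4.** *Let $\kappa_0=1+4/\lambda$.*

(i) *Some protocol $Q^0$ with at most $4a$ outputs has $K_p\preceq\kappa_0^2\,\mathrm{Id}$ for all $p$. In particular, $R_\mu^*\le\kappa_0^2a$.*

(ii) *If $\lambda\ge1$, there is a randomly chosen protocol with at most $4a$ outputs, and an oracle $g^0$ for it, with the following properties for all $p$. For every choice, $\mathbb E_p\|g^0_Y-\mathbf e_X\|^2\le21a/\lambda$. On average over the choice, $\mathbb E_p[g_Y^0g_Y^{0\mathrm T}]\preceq7\operatorname{diag}(p_x+3/\lambda)$.*

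## 3. The optimal protocol

Subset Selection $\mathrm{SS}_j$ is the uniform measure on the profiles $v_S$ with $\#S=j$.

**Theorem 3.1.** *For every prior, the optimal protocol $Q^*$ is unique up to equivalence. For $\mu_\alpha$ it is a mixture of protocols $\mathrm{SS}_j$. If $\varepsilon$ is fixed and $a,\alpha\to\infty$, then every $j$ in this mixture is $(\theta+o(1))a$, where $\theta=1/(e^\varepsilon+1)$. The least number of outputs of an optimal protocol is then $e^{(\mathrm H(\theta)+o(1))a}$.*

*Proof.* Let $w,w'$ be optimal. The trace of the inverse is strictly convex, so $I_p(w)=I_p(w')$ for $\mu$-almost all $p$. Taking traces gives
$$\sum_S(w_S-w'_S)\frac{\|u_S\|^2}{\langle v_S,p\rangle}=0.$$
By continuity and homogeneity, this holds on an open subset of $\mathbb R^a$. Reciprocals of pairwise nonproportional linear forms are linearly independent, so $w=w'$.

For $\mu_\alpha$, uniqueness makes $Q^*$ invariant under permutations of $\mathcal A$. Thus $Q^*=\sum_j\eta_j\mathrm{SS}_j$. An invariant protocol has $J=\iota\,\mathrm{Id}$, with $\iota\le2\sigma$ by Lemma 2.3(i). For $Q^*$ we also have $\iota\ge c$, by (1) and Lemma 2.4(i). For $\mathrm{SS}_j$ the scalar is
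$$\iota_j=\frac a{a-1}\varphi(j/a),\qquad\varphi(z)=\frac{\lambda^2z(1-z)}{(1+\lambda z)^2}.$$
The function $\varphi$ has its unique maximum on $[0,1]$ at $\theta$.

For an invariant protocol and any scalars $\xi_y$, one has $\|\sum_yw_y\xi_yu_y\|^2\le\iota\sum_yw_y\xi_y^2$. Applying this to each column of $I_P-J$ gives
$$\mathbb E\|I_P-J\|^2\le\iota\sum_yw_y\|u_y\|^2\,\mathbb E\frac{\langle u_y,P\rangle^2}{\langle v_y,P\rangle^2}\le\frac{Ca}\alpha,$$
because $\mathbb E\langle u,P\rangle^2=\|u\|^2/(a(\alpha+1))$.

Now let $K_P$ and $\iota$ belong to $Q^*$. Then $\mathbb E\|K_P-\iota^{-1}\mathrm{Id}\|^2\le Ca/\alpha$ as well. All operators involved have operator norm at most $C$. Hence, uniformly in $j$,
$$\mathbb E\operatorname{tr}[K_PI_P(\mathrm{SS}_j)K_P]=(a-1)\big(\iota_j/\iota^2+O(\alpha^{-1/2})\big).$$
The left side is minus the derivative of $\mathbb E\operatorname{tr}K_P$ in $\eta_j$. It is therefore maximal in $j$ whenever $\eta_j>0$. Such $j$ satisfy $\varphi(j/a)=\varphi(\theta)-o(1)$, so $j/a\to\theta$. The number of profiles of $Q^*$ is $\sum_{j:\eta_j>0}\binom aj$, and Stirling's formula finishes the proof. ∎

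This explains the difference with [9]. The utilities there are linear in $w$. They are maximised at a vertex of the polytope $\{w\ge0:\sum_Sw_Sv_S=\mathbf 1\}$, and a vertex has at most $a$ nonzero entries. The average MSE is strictly convex on this polytope wherever it is finite.

## 4. Lower bounds for protocols with few outputs

Theorem 3.1 does not say how much a small protocol loses. That is the content of the following theorem.

**Theorem 4.1.** *For every $\varepsilon>0$ there is a $c\in(0,1)$ with the following property. If $\alpha\ge3$, $k$ is a positive integer and $b\le(ca/k)^{k+1}$, then*
$$L_{\mu_\alpha}(b)\ge\frac ab\left(c\min\Big\{\frac k\alpha,\frac\alpha k\Big\}\right)^{2k}.$$

The proof has three steps.

1. We bound the loss of $Q$ from below by the distance between its Fisher information and that of its symmetrisation (Lemma 4.2).
2. We show that under a Dirichlet prior this distance controls a difference of two tensors of order $2k+2$ (Lemma 4.3).
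3. We show that the tensor of $Q$ is large because $Q$ has few outputs, while the tensor of the symmetrisation is small (Lemma 4.4).

Throughout this section $\mu=\mu_\alpha$, $\gamma=\alpha/a$, $t=2k$, and $Q$ has at most $b$ outputs. If $b<a$, the loss is infinite. Otherwise the claimed bound is at most $1$, so we may assume $R_\mu(Q)\le2R_\mu^*\le Ca$.

### 4.1 Reduction to Fisher information

Let $Q^\pi$ be obtained from $Q$ by applying a permutation $\pi$ of $\mathcal A$ to each profile. Let $\bar Q$ be the uniform mixture of the $Q^\pi$, and mark its operators with a bar. Put
$$\Delta_p=I_p-\bar I_p,\qquad A=(\mathrm{Id}+J)^{-1/2}.$$
The contraction $A$ discounts directions in which $Q$ has unusually large information.

**Lemma 4.2.** *One has $R_\mu(Q)-R_\mu^*\ge c\,\mathbb E\|A\Delta_PA\|^2$ and $\sum_yw_y\|Au_y\|^2\ge ca$.*

*Proof.* Applying the resolvent identity twice gives
$$K_p=\bar K_p-\bar K_p\Delta_p\bar K_p+\bar K_p\Delta_pK_p\Delta_p\bar K_p.$$
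Since $\mu$ and $\bar Q$ are invariant, $\mathbb E\operatorname{tr}[\bar K_PI_P(Q^\pi)\bar K_P]$ does not depend on $\pi$. It thus equals its average over $\pi$, which shows that the middle term has expected trace $0$. Therefore
$$R_\mu(Q)-R_\mu^*\ge R_\mu(Q)-R_\mu(\bar Q)=\mathbb E\operatorname{tr}[\bar K_P\Delta_PK_P\Delta_P\bar K_P].$$
The operator $\bar J$ is a scalar of size at most $2\sigma$, so $\bar K_p\succeq c\,\mathrm{Id}$ by (1). Also $K_p\succeq e^{-\varepsilon}J^{-1}\succeq e^{-\varepsilon}A^2$. Hence the trace is at least $c\|A\Delta_P\|^2\ge c\|A\Delta_PA\|^2$.

For the second claim, $\operatorname{tr}J^{-1}\le e^\varepsilon(R_\mu(Q)+1)\le Ca$. By Cauchy–Schwarz,
$$\sum_yw_y\|Au_y\|^2=\operatorname{tr}(\mathrm{Id}+J^{-1})^{-1}\ge\frac{(a-1)^2}{a-1+\operatorname{tr}J^{-1}}\ge ca.\qquad∎$$

### 4.2 From the Dirichlet prior to tensors

For a profile $v$ and $r>0$, define
$$\psi_v(r)=\prod_x(1+rv(x))^{-\gamma},\qquad f_{v,r}(x)=\frac{rv(x)}{1+rv(x)}.$$
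Let $f^\circ_{v,r}$ be the orthogonal projection of $f_{v,r}$ onto $V$, and put
$$T(v)=\int_0^\infty\psi_v(r)\,(f_{v,r}^\circ)^{\otimes t}\,dr,\qquad Z=\sum_yw_y\,T(v_y)\otimes(Au_y)^{\otimes2}.$$
The integral converges because $\psi_v(r)\le(1+e^{-\varepsilon}r)^{-\alpha}$. Define $\bar Z$ by the same sum over the outputs of $\bar Q$, with the same operator $A$.

**Lemma 4.3.** *One has $\mathbb E\|A\Delta_PA\|^2\ge(\alpha-1)(\alpha-2)\dfrac{\gamma^t}{t!}\|Z-\bar Z\|^2$.*

*Proof.* Let $\Gamma\in\mathbb R^a$ have independent Gamma$(\gamma)$ entries, with sum $\Sigma$. Then $P=\Gamma/\Sigma$ has law $\mu$ and is independent of $\Sigma$. Moreover, $\mathbb E\,\Sigma^{-2}=1/((\alpha-1)(\alpha-2))$. Writing $1/\langle v,\Gamma\rangle=\int_0^\infty e^{-r\langle v,\Gamma\rangle}dr$, we obtain
$$\mathcal K(v,v'):=\mathbb E\frac1{\langle v,P\rangle\langle v',P\rangle}=(\alpha-1)(\alpha-2)\iint\prod_x\big(1+rv(x)+r'v'(x)\big)^{-\gamma}dr\,dr'.$$
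With $f=f_{v,r}$ and $f'=f_{v',r'}$, the integrand equals
$$\psi_v(r)\psi_{v'}(r')\prod_x\big(1-f(x)f'(x)\big)^{-\gamma}=\psi_v(r)\psi_{v'}(r')\,e^{\gamma(\mathcal K_1+\mathcal K_2)},$$
where
$$\mathcal K_1=\langle f^\circ,f'^\circ\rangle,\qquad\mathcal K_2=\frac{\langle f,\mathbf 1\rangle\langle f',\mathbf 1\rangle}a+\sum_{j\ge2}\frac1j\sum_xf(x)^jf'(x)^j.$$
Both are positive semidefinite kernels on pairs $(v,r)$. The function $e^{\gamma(\mathcal K_1+\mathcal K_2)}-\gamma^t\mathcal K_1^t/t!$ is a power series in $\mathcal K_1,\mathcal K_2$ with nonnegative coefficients. By the Schur product theorem, it is positive semidefinite too. After integration, so is
$$\mathcal K(v,v')-(\alpha-1)(\alpha-2)\frac{\gamma^t}{t!}\langle T(v),T(v')\rangle.$$
Multiply this by the positive semidefinite kernel $\langle Au,Au'\rangle^2$. Then integrate both arguments against the signed measure $Q-\bar Q$. The result is nonnegative, and it is the difference between the two sides of the lemma. ∎

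### 4.3 Bounds on the tensors

Let $\chi(r)=r/(1+r)^2$, and put
$$\omega_0=\int_0^\infty\frac{\chi(r)^t}{(1+r)^{\alpha}}\,dr=\mathrm B(t+1,\alpha+t-1)\ge\frac{t!}{(\alpha+2t)^{t+1}}.\tag{4}$$

**Lemma 4.4.** *There are $c_1,C_1>0$, depending only on $\varepsilon$, such that*
$$\|Z\|^2\ge\omega_0^2\,(c_1a)^{2k+2}/b,\qquad\|\bar Z\|^2\le\omega_0^2\,(C_1ka)^{k+1}.$$

*Proof.* Let $\omega(v)=\int_0^\infty\psi_v\chi^t\,dr$. The arithmetic-geometric mean inequality gives $\psi_v(r)\ge(1+r)^{-\alpha}$. We also have $\psi_v(e^\varepsilon r)\le(1+r)^{-\alpha}$ and $\chi(e^\varepsilon r)\le e^\varepsilon\chi(r)$. Thus
$$\omega_0\le\omega(v)\le e^{\varepsilon(t+1)}\omega_0.\tag{5}$$
Next,
$$f_{v,r}(x)-f_{v,r}(x')=\frac r{(1+rv(x))(1+rv(x'))}\,\big(v(x)-v(x')\big),$$
and the fraction lies between $e^{-2\varepsilon}\chi(r)$ and $e^{2\varepsilon}\chi(r)$. Since $\langle f^\circ,u\rangle=\frac1{2a}\sum_{x,x'}(f(x)-f(x'))(v(x)-v(x'))$, it follows that
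$$\langle f^\circ_{v,r},u\rangle\ge e^{-2\varepsilon}\chi(r)\|u\|^2,\qquad\|f^\circ_{v,r}\|_\infty\le e^{3\varepsilon}\chi(r).\tag{6}$$

*The tensor $Z$.* Pairing $T(v)$ with $u^{\otimes t}$ and using (5) and (6), we get
$$\|T(v)\|\ge e^{-2\varepsilon t}\omega_0\|u\|^t\ge e^{-2\varepsilon t}\omega_0\|Au\|^t.$$
Since $t$ is even, $\langle T(v),T(v')\rangle\ge0$ for all $v,v'$. All cross terms in $\|Z\|^2$ are therefore nonnegative. Dropping them, and then applying the Cauchy–Schwarz and Jensen inequalities, gives
$$\frac{e^{4\varepsilon t}\|Z\|^2}{\omega_0^2}\ge\sum_yw_y^2\|Au_y\|^{2t+4}\ge\frac1b\Big(\sum_yw_y\|Au_y\|^{t+2}\Big)^2\ge\frac1b\Big(\sum_yw_y\|Au_y\|^2\Big)^{t+2}.$$
The first bound now follows from Lemma 4.2.

*The tensor $\bar Z$.* Let $z\in V$ with $\|z\|_\infty\le1$, and let $\pi$ be a uniform permutation. The variable $\langle z,\pi z\rangle$ has mean $0$ and changes by at most $4$ under a transposition. Azuma's inequality for the martingale that reveals $\pi$ [12] gives $\mathbb P(|\langle z,\pi z\rangle|>s)\le2e^{-s^2/(32a)}$. Consequently,
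$$\mathbb E_\pi\langle z,\pi z\rangle^{2k+2}\le2(k+1)!\,(32a)^{k+1}\le(64ka)^{k+1}.$$
For any $z,u\in V$, Hölder's inequality then yields
$$\big\|\mathbb E_\pi(\pi z)^{\otimes t}\otimes(\pi u)^{\otimes2}\big\|^2=\mathbb E_\pi\langle z,\pi z\rangle^t\langle u,\pi u\rangle^2\le(64ka)^{k+1}\|z\|_\infty^{2t}\|u\|_\infty^4.$$
We have $\psi_{\pi v}=\psi_v$ and $f^\circ_{\pi v,r}=\pi f^\circ_{v,r}$, and $A$ is a contraction. The triangle inequality and (6) therefore give
$$\|\bar Z\|\le\sum_yw_y\,\omega(v_y)\,e^{3\varepsilon t+2\varepsilon}(64ka)^{(k+1)/2}.$$
The second bound follows from (5). ∎

*Proof of Theorem 4.1.* If $b\le(c_1^2a/(2C_1k))^{k+1}$, then Lemma 4.4 gives $\|\bar Z\|\le\|Z\|/2$. We combine the three lemmas with (4), with $(\alpha-1)(\alpha-2)\ge2\alpha^2/9$, and with $t!\ge(t/e)^t$. This gives
$$R_\mu(Q)-R_\mu^*\ge c\,\alpha^2\,\frac{\gamma^t}{t!}\,\omega_0^2\,\frac{(c_1a)^{t+2}}b\ge c\,c_1^{t+2}\,\frac{a^2}b\Big(\frac\alpha{\alpha+2t}\Big)^2\Big(\frac{\alpha t}{e(\alpha+2t)^2}\Big)^t.$$
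Here $\alpha/(\alpha+2t)\ge2^{-t}$ and $\alpha t/(\alpha+2t)^2\ge\frac2{25}\min\{k/\alpha,\alpha/k\}$. Dividing by $R_\mu^*\le Ca$ completes the proof. ∎

## 5. Tightness

In this section $w^*$ denotes the weights of the optimal protocol, and $y$ runs over its outputs. We keep its profiles and change its weights.

### 5.1 Sparsification under linear constraints

**Lemma 5.1.** *Let $W=\{w\ge0:Ew=Ew^*\}$ consist of probability vectors, where the matrix $E$ has $M$ rows. Let $G:W\to\mathbb R$ be lower semicontinuous, and let $\Lambda>0$. Suppose that for each $w\in W$ there is a matrix $H\succeq0$ with $\sum_yw_yH_{yy}\le\Lambda$ such that*
$$G(w+sh)+G(w-sh)\le2G(w)+2s^2h^{\mathrm T}Hh+o(s^2)\qquad(s\to0)$$
*for all $h\in\ker E$ supported within the support of $w$. Then for every integer $N\ge4M$, some $\hat w\in W$ with at most $N$ nonzero entries satisfies $G(\hat w)\le\min G+128\Lambda/N$.*

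*Proof.* Put $\eta=32\sqrt2\,\Lambda N^{-3/2}$, and let $w$ minimise $G(w)+\eta\sum_y\sqrt{w_y}$ on $W$. Suppose that $w$ has more than $N$ nonzero entries. Then the set $U=\{y:0<w_y\le2/N\}$ has more than $N/2$ elements.

For $\xi\in\mathbb R^U$, put $h_y=w_y^{3/4}\xi_y$ on $U$ and $h_y=0$ elsewhere. If $Eh=0$, comparing $w$ with $w\pm sh$ gives $h^{\mathrm T}Hh\ge\frac\eta8\|\xi\|^2$. These $\xi$ form a subspace of dimension greater than $N/4$. The trace of the positive semidefinite form $\xi\mapsto h^{\mathrm T}Hh$ therefore satisfies
$$\frac{\eta N}{32}<\sum_{y\in U}w_y^{3/2}H_{yy}\le\sqrt{2/N}\,\Lambda.$$
This contradicts the choice of $\eta$. So $w$ has at most $N$ nonzero entries.

Let $G_N$ be the minimum of $G$ over points with at most $N$ nonzero entries. Comparing $w$ with a point that attains $G_{2N}$ gives
$$G_N\le G(w)\le G_{2N}+\eta\sqrt{2N}=G_{2N}+64\Lambda/N.$$
Summing this over $N,2N,4N,\dots$ proves the lemma. ∎

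### 5.2 A matching bound for fixed $\varepsilon$

**Theorem 5.2.** *Let $\rho=\tanh(\varepsilon/2)$. For every integer $d\ge0$ and every $b\ge8\binom{a+d+1}{d+1}$,*
$$L(a,b)\le2^{17}e^{2\varepsilon}\rho^{2d}\,\frac ab.$$

*Proof.* Fix a prior. Put
$$m_y=\tfrac12(\max v_y+\min v_y),\qquad r_y=1-\frac{\langle v_y,p\rangle}{m_y},\qquad z_y=\frac{u_y}{\sqrt{\langle v_y,p\rangle}}.$$
Then $|r_y|\le\rho$, and $\|z_y\|^2\le a\sigma$ by Lemma 2.3(i).

*The constraints.* Let $W$ consist of the $w\ge0$ with
$$\sum_y(w_y-w_y^*)\,m_y\,q(v_y/m_y)=0$$
for every polynomial $q$ of degree at most $d+1$. These are $M=\binom{a+d+1}{d+1}$ equations. Linear $q$ show that each $w\in W$ is a protocol. For fixed $p$,
$$(1-r_y^d)\,z_yz_y^{\mathrm T}=m_y\,(u_y/m_y)(u_y/m_y)^{\mathrm T}\sum_{0\le j<d}r_y^j$$
is $m_y$ times a polynomial of degree at most $d+1$ in $v_y/m_y$. A step $h\in\ker E$ therefore changes $I_p$ by
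$$\Delta_p(h):=\sum_yh_y\,r_y^d\,z_yz_y^{\mathrm T}.$$

*The objective.* Let $I_p^0$ be the information of the protocol $Q^0$ from Lemma 2.4(i), and let
$$G(w)=\min_{\tau\in[0,1]}\mathbb E\operatorname{tr}\big((1-\tau)I_P(w)+\tau I_P^0\big)^{-1}.$$
This function is lower semicontinuous and at most $\kappa_0^2a$. Fix $w$ and a minimising $\tau$, and let $K=K_P$ be the inverse above. Moving the mixture towards $Q^0$ cannot decrease the objective. Differentiating gives $\mathbb E\operatorname{tr}[KI_P^0K]\le\mathbb E\operatorname{tr}K$, which also holds trivially if $\tau=1$. Since $I^0_p\succeq\kappa_0^{-2}\mathrm{Id}$, we get
$$\mathbb E\operatorname{tr}K^2\le\kappa_0^4a.$$

*The second-order bound.* Keeping $\tau$ fixed bounds $G$ from above near $w$. The inequality in Lemma 5.1 thus holds with
$$h^{\mathrm T}Hh=(1-\tau)^2\,\mathbb E\|K^{1/2}\Delta_P(h)K\|^2.$$
Chebyshev's sum inequality, applied in an eigenbasis of $K$, gives $(z^{\mathrm T}Kz)(z^{\mathrm T}K^2z)\le\|z\|^2\,z^{\mathrm T}K^3z$. Using $(1-\tau)I_P(w)\preceq K^{-1}$, we obtain
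$$\sum_yw_yH_{yy}\le\rho^{2d}a\sigma\,(1-\tau)\,\mathbb E\operatorname{tr}[K^3I_P(w)]\le\rho^{2d}a\sigma\,\mathbb E\operatorname{tr}K^2\le\rho^{2d}\sigma\kappa_0^4a^2=:\Lambda.$$

Apply Lemma 5.1 with $N=b-4a\ge b/2$. A mixture of $\hat w$ and $Q^0$ then has at most $b$ outputs and error at most $R_\mu^*+256\Lambda/b$. The theorem follows from $R_\mu^*\ge a/(2\sigma)$ and $\sigma\kappa_0^2\le16e^\varepsilon$. ∎

**Theorem 5.3.** *For every $\varepsilon>0$ there are $c,C>0$ with the following property. Let $12a\le b\le e^{ca}$ and $\ell=\log b/\log(a/\log b)$. Then*
$$\frac ab\,e^{-C\ell}\le L_{\mu_{3\lceil\ell\rceil}}(b)\le L(a,b)\le C\,\frac ab\,e^{-c\ell}.$$

*Proof.* Let $z=a/\log b$. Then $b=z^\ell$, $a/\ell=z\log z$ and $\ell\ge1$. By decreasing $c$ we can make $z$ larger than any given constant.

For the lower bound, take $k=\lceil\ell\rceil\le2\ell$ and $\alpha=3k$. If $c'$ is the constant of Theorem 4.1, then $c'a/k\ge\frac{c'}2z\log z\ge z$. So $b\le(c'a/k)^{k+1}$, and that theorem applies.

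For the upper bound, take $j=\max\{1,\lfloor\ell/3\rfloor\}$ and $d=j-1\ge\ell/3-2$. If $j=1$, the condition of Theorem 5.2 follows from $b\ge12a$. Otherwise
$$\binom{a+j}j\le(2ea/j)^j\le(12e\,z\log z)^{\ell/3}\le\sqrt b\le b/8,$$
so the condition holds again. ∎

The Jeffreys prior is more forgiving than the worst prior, but its loss still decays only polynomially in $b$.

**Corollary 5.4.** *Fix $\varepsilon$, and let $a\to\infty$ with $\log b/\log a\to\infty$ and $\log b=o(a)$. Then*
$$b^{-3-o(1)}\le L_{\mu_{a/2}}(b)\le b^{-2+o(1)}.$$

*Proof.* In this range $\ell\to\infty$, $a=b^{o(1)}$ and $(a/\ell)^\ell=b^{1+o(1)}$. The lower bound is Theorem 4.1 with $k=\lceil\ell\rceil$.

For the upper bound, repeat the proof of Theorem 5.2 with $m_y=1$, with $\tau$ fixed at $0$, and with $d\ge1$. The constraints now preserve $J$, which by Section 3 is a scalar of size at least $c$. Hence $K\preceq C\,\mathrm{Id}$ on all of $W$, and $H_{yy}\le Ca^2\,\mathbb E\,r_y^{2d}$.

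For the profile $v_S$ we have $|r_y|\le\lambda|P(S)-\mathbb EP(S)|$. The variable $P(S)$ has a Beta distribution whose parameters sum to $\alpha=a/2$. Such a variable is sub-Gaussian with variance proxy $1/(4(\alpha+1))$ [11]. Thus $\mathbb E\,r_y^{2d}\le(Cd/a)^d$. By Lemma 5.1, the loss is at most $(a/b)(Cd/a)^d$ whenever $b\ge4\binom{a+d+1}{d+1}$. For any fixed $\eta\in(0,1)$ we may take $d=\lfloor(1-\eta)\ell\rfloor$, which gives the bound $b^{-2+\eta+o(1)}$. ∎

### 5.3 A bound for all privacy levels

**Theorem 5.5.** *There is an absolute constant $C_0$ such that $L(a,b)\le C_0\sqrt{a/b}$ for all $\varepsilon>0$, $a\ge2$ and $b\ge12a$.*

*Proof.* For $\lambda\le1$ this follows from Theorem 5.2 with $d=0$. Let $\lambda\ge1$, fix a prior, and write $R=R_\mu^*$. Lemma 2.3(ii) gives $a/\lambda\le2R$. We will keep the oracles $g_{p,y}$ of the optimal protocol, and use Hadamard Response to cancel the bias caused by sparsification.

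Define
$$\xi_y=\mathbb E\sum_xP_x\,v_y(x)\,\|g_{P,y}-\mathbf e_x\|^2,\qquad B_p(w)=\sum_y(w_y-w_y^*)\,g_{p,y}v_y^{\mathrm T}.$$
Let $W$ be given by the $a+1$ equations $\sum_yw_yv_y=\mathbf 1$ and $\sum_yw_y\xi_y=R$. By (3), it contains $w^*$. Let
$$G(w)=\mathbb E\sum_x(P_x+3/\lambda)\,\|B_P(w)\mathbf e_x\|^2.$$
This is a quadratic function with $G(w^*)=0$. A step $h\in\ker E$ satisfies $\sum_yh_yv_y(x)=0$ for all $x$. We may therefore take
$$h^{\mathrm T}Hh=\mathbb E\sum_xP_x\Big\|\sum_yh_yv_y(x)(g_{P,y}-\mathbf e_x)\Big\|^2+\frac3\lambda\,\mathbb E\Big\|\sum_yh_yg_{P,y}v_y^{\mathrm T}\Big\|^2.$$

Put $\nu_y=\min v_y$. By Lemma 2.3(iii), $e^\varepsilon\nu_y=\max v_y\le a$. Hence $\nu_y\le2R$ and $\|v_y\|^2\le ae^\varepsilon\nu_y\le2a\lambda\nu_y$. Also $\nu_y\mathbb E\|g_{P,y}\|^2\le2\xi_y+2\nu_y$. Together these give
$$H_{yy}\le a\xi_y+6a(2\xi_y+4R).$$
Lemma 5.1 applies with $\Lambda=37aR$ and $N=b-4a\ge b/2$. It yields a protocol $\hat w$ with $G(\hat w)\le256\cdot37\,Ra/b$.

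Mix $\hat w$, with weight $1-\delta$, and the protocol of Lemma 2.4(ii), with weight $\delta$. For a given $p$, use $g_{p,y}$ on the first component and $(\mathrm{Id}-\frac{1-\delta}\delta B_p(\hat w))\,g^0$ on the second. Given $X=x$, the first component has bias $B_p(\hat w)\mathbf e_x$, and the second cancels it. So this is a frequency oracle. By (3) and Lemma 2.4(ii), the error $R_\mu$ of the mixture, averaged over the random choice, is at most
$$\sum_y\hat w_y\xi_y+\frac{42\,\delta a}\lambda+\frac{14}\delta G(\hat w)\le R+84\,\delta R+\frac{14}\delta G(\hat w).$$
Some choice does at least this well. Taking $\delta=\sqrt{a/b}$ proves the theorem. ∎

## 6. Further research

Three gaps remain. First, we do not know the exponent in Corollary 5.4. The gap arises because we preserve $j$ moments with about $a^j$ outputs, while the lower bound forces only about $a^{j/2}$. Second, we do not know whether $L(a,b)=O(a/b)$ holds uniformly in $\varepsilon$. Third, our protocols are obtained by nonconvex minimisation over exponentially many weights. It would be useful to attain the same bounds with explicit protocols that can be decoded quickly, as has been done approximately for the worst-case MSE [6].

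## Appendix A. Proof of Proposition 2.1

If $Q$ has rank less than $a$, then $\mathbb E\|P-\mathbb E[P\mid QP]\|^2>0$, because $\mu$ has a density. Since $F\to P$ in mean square, neither error tends to zero, and both limits are infinite. Assume from now on that $Q$ has rank $a$ and no zero rows.

*Upper bounds.* Let $\hat s$ be the empirical distribution of the reports, and let $q_0>0$ be the least entry of $Q$. Put
$$\Omega=\operatorname{diag}\big(1/\max\{\hat s_y,q_0\}\big),\qquad\Psi=(Q^{\mathrm T}\Omega Q)^{-1}Q^{\mathrm T}\Omega.$$
The matrix $\Psi$ is bounded and satisfies $\Psi Q=\mathrm{Id}$. Given $P=p$, it converges in probability to the matrix with columns $g_{p,y}$.

The estimator $\Psi\hat s$ has error $\Psi(\hat s-QF)$ for $F$ and error $\Psi(\hat s-Qp)$ for $p$. The vectors in brackets are averages of $n$ bounded, centred, independent terms, so their fourth moments are $O(n^{-2})$. Hence $n$ times the two mean squared errors converge, boundedly in $p$, to
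$$\mathbb E_p\|g_{p,Y}-\mathbf e_X\|^2=R_p(Q)\qquad\text{and}\qquad\mathbb E_p\|g_{p,Y}-p\|^2=\operatorname{tr}K_p.$$
Integrating over $p$ gives both upper bounds.

*Lower bound for $P$.* Let $p$ be an interior point at which the prior density is positive. The model is smooth and has nonsingular information, and $\hat s$ provides uniformly consistent tests. The Bernstein–von Mises theorem [16, Theorem 10.1] therefore applies. It states that, under $p$, the total variation distance between the posterior law of $\sqrt n(P-p)$ and a normal law with covariance $K_p$ tends to zero in probability. So for every $\eta>0$, with probability tending to $1$,
$$n\operatorname{tr}\operatorname{Cov}(P\mid\vec Y)\ge\operatorname{tr}K_p-\eta.$$
Fatou's lemma gives the lower bound $\mathbb E\operatorname{tr}K_P$.

*Lower bound for $F$.* Let $\tilde P=\mathbb E[P\mid\vec X]$. The preceding argument, applied to the unperturbed data, gives $\liminf n\mathbb E\|P-\tilde P\|^2\ge1-\mathbb E\|P\|^2$. On the other hand,
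$$1-\mathbb E\|P\|^2=n\mathbb E\|P-F\|^2=n\mathbb E\|P-\tilde P\|^2+n\mathbb E\|\tilde P-F\|^2.$$
Thus the last term tends to $0$. Since $\mathbb E[P\mid\vec X,\vec Y]=\tilde P$, every estimator $\Phi$ satisfies
$$\mathbb E\|\tilde P-\Phi(\vec Y)\|^2=\mathbb E\|P-\Phi(\vec Y)\|^2-\mathbb E\|P-\tilde P\|^2.$$
The lower bound for $P$ and the triangle inequality now give $\liminf n\min_\Phi\mathbb E\|F-\Phi(\vec Y)\|^2\ge R_\mu(Q)$. ∎

## Appendix B. Proof of Lemma 2.4

Let $m\le a$ be a power of two. Partition $\mathcal A$ into $s=\lceil a/m\rceil$ blocks of size at most $m$. Let $\mathcal A_x$ be the block containing $x$, and let $i_x$ be its index. Within each block, assign to the elements distinct rows $h_x$ of a Hadamard matrix of order $m$.

The outputs are the $2sm\le4a$ triples $(i,j,\zeta)$ with $i\le s$, $j\le m$ and $\zeta=\pm1$. With $\kappa=1+2s/\lambda$, put
$$Q_{(i,j,\zeta)|x}=\frac{1+\lambda\,1[i=i_x,\ h_x(j)=\zeta]}{m(2s+\lambda)},\qquad g^0_{(i,j,\zeta)}(x)=\kappa\,\zeta\,h_x(j)\,1[i=i_x].$$
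Orthogonality of the rows shows that $g^0$ is a frequency oracle and that
$$\mathbb E_p[g_Y^0g_Y^{0\mathrm T}]=\kappa\operatorname{diag}\big(2/\lambda+p(\mathcal A_x)\big).$$

For (i), take $m>a/2$. Then $s\le2$, and $K_p\preceq D_p^{-1}\preceq\mathbb E_p[g_Y^0g_Y^{0\mathrm T}]\preceq\kappa_0^2\,\mathrm{Id}$.

For (ii), let $m$ be the largest power of two not exceeding $\max\{1,a/\lambda\}$. Then $s\le3\lambda$ and $\kappa\le7$. The squared error is at most $\kappa(2a/\lambda+m)-1$. If $m\ge2$, then $m\le a/\lambda$, so this is at most $21a/\lambda$. If $m=1$, then $\kappa-1=2a/\lambda$, so it is at most $16a/\lambda$. Finally, relabel $\mathcal A$ uniformly at random. The average of $p(\mathcal A_x)$ is then at most $p_x+(m-1)/(a-1)\le p_x+1/\lambda$. ∎
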